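\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Short proofs for the upgrading maximal covering location problem on stars, paths and trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the complexity results of Baldomero-Naranjo, Kalcsics and Rodr\'iguez-Ch\'ia for maximal covering with continuous edge upgrades on stars, paths and trees.

The main simplification concerns one facility on a tree with integer lengths, upgrade bounds, costs, radius $R$ and budget $B$. We work with the reduction accumulated between the facility and each node. Rounding these quantities with a common shift shows, in one step and without cases, that integer upgrades suffice. Using them as the state of a dynamic program on the original tree then solves the problem in $O(n^2B^3)$ time, where $n$ is the number of nodes. The earlier bound was $O(n^2RB^3)$.
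\end{abstract}

\section{Introduction}

In the Maximal Covering Location Problem (MCLP) of \citet{CR74}, one opens $p$ facilities so that as much demand as possible lies within distance $R$ of them. The problem is NP-hard on general networks, but has polynomial algorithms on trees \citep{MZH83} and on paths \citep{HT91}.

In its upgrading version (Up-MCLP), a budget $B$ may also be spent on shortening edges, as when an authority plans clinics and road improvements together. \citet{BKMR22} gave mixed-integer formulations for this model. Its complexity on special networks with $n$ nodes was then studied by \citet{BKR24}, whose paper we call BKR. They established the following.
\begin{itemize}
\item \emph{Stars.} With uniform weights, $O(n\log n)$ time suffices for any $p$. With arbitrary weights, the case $p=1$ is NP-hard.
\item \emph{Paths.} For $p=1$, $O(n^3)$ time suffices. With arbitrary weights and $p$ in the input, the problem is NP-hard.
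\item \emph{Trees.} With integer parameters, some optimal upgrade is integer, and this remains true on general networks. For such parameters, the case $p=1$ on a tree can be solved in $O(n^2RB^3)$ time.
\end{itemize}
We prove all of these statements. The last one has by far the longest proof in BKR, and we know of no later proof of it.

BKR obtain integrality by removing fractional edges one at a time. They choose a topmost fractional edge, find the next layer of fractional edges below it, and shift reduction up or down according to a comparison of costs. A second case analysis deals with general networks. Their algorithm then makes the tree binary, following \citet{Tam96}, and divides the budget among two edges and two subtrees at each node.

Our proof uses a single quantity for both steps: the total reduction $s_v$ on the path from the facility to $v$. Replacing every $s_v$ by $\fl{s_v+\theta}$ keeps all covered nodes covered and, on average over $\theta\in[0,1)$, does not raise the cost. This settles integrality on all networks at once. The algorithm then deletes one edge at a time from the original tree. Its state is $s_v$, which is at most $B$, so the factor $R$ disappears from the running time.

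The techniques themselves are classical. Rounding partial sums with a common shift is the systematic sampling of \citet{Mad49}; see also \citet{Doe04} on roundings of sequences. \citet{BTV99} used dependent rounding to prove that polyhedra are integral. Integrality could also be deduced from total unimodularity \citep{HK56}, a theory we do not need. Merging subtrees one at a time is the standard bottom-up method for tree knapsack problems \citep[see][]{JN83}, and \citet{ZLGP25} use it for a different upgrading problem.

The gain on stars and paths is more modest. On paths we replace the incremental sorting and the budget sweep of BKR by plain enumeration. The greedy rule for stars and the hardness gadgets are those of BKR, with minor changes; we only treat all $p$ together and combine their two reductions into one. Table~\ref{tab:summary} matches our theorems with theirs.

\begin{table}[htbp]
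\centering
\small
\begin{tabular}{llllcc}
\hline\hline
Graph & Facilities & Assumptions & Conclusion & BKR & Here\\
\hline
Star & $p$ & uniform $w$ & $O(n\log n)$ & 1, 2 & \ref{th:star}\\
Star & $1$ & integer data, uniform $c,u$ & NP-hard & 3 & \ref{th:hard}\\
Path & $p$ & integer data, uniform $c,u$ & NP-hard & 5 & \ref{th:hard}\\
Path & $1$ & none & $O(n^3)$ & 4 & \ref{th:path}\\
Any & $p$ & integer $\ell,u,c,R$ & integer optimal upgrade & 6, 7 & \ref{th:int}\\
Tree & $1$ & integer $\ell,u,c,R$; $B\ge1$ & $O(n^2B^3)$ & 8 & \ref{th:tree}\\
\hline\hline
\end{tabular}
\caption{The results, with their theorem numbers in BKR and in this paper.}
\label{tab:summary}
\end{table}

Section~\ref{sec:def} fixes the notation. Sections~\ref{sec:star}, \ref{sec:path} and~\ref{sec:tree} deal with stars, paths and trees, and their proofs can be read independently. Section~\ref{sec:end} concludes.

\section{Definitions and Problem Description}\label{sec:def}

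Consider an undirected network $N=(V,E,\ell)$ with $n$ nodes and node weights $w_v\ge0$. Each edge $e$ has a length $\ell_e$, an upgrade bound $u_e\in[0,\ell_e]$ and a unit cost $c_e>0$. An \emph{upgrade} is a real vector $\delta$ with $0\le\delta_e\le u_e$ for all $e$. It costs $\sum_e c_e\delta_e$ and changes the length of $e$ to $\ell_e-\delta_e$. We write $d(i,j)$ for distances before upgrading, and $\ell(P)$ and $\delta(P)$ for sums over the edges of a path $P$. The set of integers from $i$ to $j$ is $[i:j]$.

Given a radius $R>0$, a facility at node $x$ \emph{covers} node $v$ if some path $P$ from $x$ to $v$ has upgraded length at most $R$, that is,
\begin{equation}\label{eq:cover}
\delta(P)\ \ge\ \ell(P)-R .
\end{equation}
Given also a budget $B>0$ and $p\in[1:n]$, the $p$-Up-MCLP asks for a set $X$ of $p$ facility nodes and an upgrade of cost at most $B$ that maximise the total weight of the covered nodes. A parameter is \emph{uniform} if it takes the same value on all nodes or on all edges. Running times count arithmetic operations and comparisons.

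BKR further assume $u_e<\ell_e$, and normalise instances so that $\ell_e-u_e\le R$ and $c_eu_e\le B$. Our algorithms need none of these conditions, and the hardness results hold even when all three are imposed (Remark~\ref{rem:norm}).

\section{Star networks}\label{sec:star}

We begin with uniform weights, where only the number of covered nodes matters.

\begin{theorem}\label{th:star}
On stars with uniform weights, the $p$-Up-MCLP is solvable in $O(n\log n)$ time for every $p$.
\end{theorem}

\begin{proof}
If the centre $v_0$ has no facility, move to $v_0$ the facility $x$ nearest to it in the upgraded network. If $v_0$ was covered, it now covers everything that $x$ did. Otherwise $x$ covered only itself, and we trade $x$ for $v_0$. So we may assume $v_0\in X$.

A leaf without a facility is then covered exactly when its edge $e$ has upgraded length at most $R$. The price of this is $c_e\max\{0,\ell_e-R\}$, or $\infty$ if $\ell_e-u_e>R$. Sort the prices, and let $q$ be largest such that the $q$ smallest sum to at most $B$. No solution covers more than $\min\{n,p+q\}$ nodes. We attain this bound by paying those $q$ prices and placing the other $p-1$ facilities on leaves, uncovered ones first.
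\end{proof}

Arbitrary weights make the problem hard. One reduction serves for both stars and paths, so we state the two results together.

\begin{theorem}\label{th:hard}
With arbitrary weights, the $1$-Up-MCLP on stars and the $p$-Up-MCLP on paths (with $p$ in the input) are NP-hard, even if all data are integers and the costs and bounds are uniform.
\end{theorem}

\begin{proof}
SUBSET SUM asks, for positive integers $K$ and $g_1,\dots,g_k\le K$, whether $\sum_{i\in M}g_i=K$ for some $M\subseteq[1:k]$. It is NP-complete \citep{Kar72}.

For each $i$ take an edge $e_i=(a_i,v_i)$ of length $K+g_i$. Give $v_i$ weight $g_i$, and give the \emph{anchor} $a_i$ weight $W=1+\sum_j g_j$. To form a star, merge the anchors into one anchor of weight $W$ and put $p=1$. To form a path, add \emph{links} $(v_i,a_{i+1})$ of length $3K$ for $i<k$ and put $p=k$. Set $R=B=K$, and $u_e=K$ and $c_e=1$ on all edges. Links stay longer than $R$ under any upgrade, so we may ignore them. In both constructions this leaves $p$ trees with one anchor each.

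If $M$ solves SUBSET SUM, put the facilities on the anchors and shorten $e_i$ by $g_i$ for $i\in M$. This costs $K$ and covers weight $pW+K$.

Conversely, take a solution covering weight at least $pW+K$, and let $M=\{i: v_i\text{ is covered}\}$. Then $\sum_{i\in M}g_i\ge K$. By the choice of $W$ all anchors are covered, so each tree contains exactly one facility. For $i\in M$, the same facility therefore covers both ends of $e_i$, and its path to one of them contains $e_i$. Hence $\delta_{e_i}\ge g_i$, and the budget gives $\sum_{i\in M}g_i\le K$.
\end{proof}

\begin{remark}\label{rem:norm}
The only one of the three conditions of Section~\ref{sec:def} that fails here is $\ell_e-u_e\le R$ on the links, as it also does in the reduction of BKR. To meet it, give the links length $2K$. The argument changes only if some link is shortened to length $R$. That link then takes the whole budget and is the only edge of length at most $R$. So at most $p+1$ nodes are covered, $|M|\le1$, and $\sum_{i\in M}g_i\le K$ still holds.
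\end{remark}

\section{Path networks}\label{sec:path}

Theorem~\ref{th:hard} has dealt with several facilities on a path. A single facility covers an interval, and we can afford to try all intervals.

\begin{theorem}\label{th:path}
On paths, the $1$-Up-MCLP is solvable in $O(n^3)$ time.
\end{theorem}

\begin{proof}
Number the nodes $1,\dots,n$ along the path. Let $\kappa(x,v)$ be the least cost of an upgrade under which $x$ covers $v$, or $\infty$ if there is none. To find it, we must remove $\max\{0,d(x,v)-R\}$ units of length between $x$ and $v$. It is optimal to use up the cheapest edges first \citep{Dan57}, since moving reduction to a cheaper edge never raises the cost. After sorting all edges once by cost, each $\kappa(x,v)$ thus takes $O(n)$ time, and all of them take $O(n^3)$.

The nodes covered by $x$ form an interval containing $x$. For $i\le x\le j$, the facility covers $[i:j]$ exactly when it covers $i$ and $j$. The paths from $x$ to $i$ and to $j$ share no edge, so this is affordable exactly when
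\[
\kappa(x,i)+\kappa(x,j)\le B .
\]
Among the triples $i\le x\le j$ passing this test, choose one that maximises $w_i+\dots+w_j$. With prefix sums of the weights, each triple takes constant time.
\end{proof}

\section{Tree networks}\label{sec:tree}

Theorem~\ref{th:hard} rules out a polynomial algorithm on trees unless $\mathrm{P}=\mathrm{NP}$. We derive a pseudo-polynomial one for $p=1$ under the hypotheses used by BKR.

\medskip
\noindent\textbf{Assumptions}
\begin{description}
\item[A1:] All lengths $\ell_e$ and bounds $u_e$ are integers.
\item[A2:] The radius $R$ and all costs $c_e$ are positive integers.
\end{description}

Upgrades are still real vectors, so the first step is to show that integer ones suffice.

\begin{theorem}\label{th:int}
Under A1 and A2, the $p$-Up-MCLP on any network has an optimal solution in which every $\delta_e$, and hence every expense $c_e\delta_e$, is an integer.
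\end{theorem}

\begin{proof}
Let $(X,\delta)$ be optimal, and take a shortest-path forest rooted at $X$ in the upgraded network. For a node $v$ of the forest, let $P_v$ be the path from its root to $v$, and put $s_v=\delta(P_v)$. For $\theta\in[0,1)$ define
\[
\delta^\theta_e=\fl{s_j+\theta}-\fl{s_i+\theta}
\]
on each forest edge $e$ with parent $i$ and child $j$, and $\delta^\theta_e=0$ on all other edges. Since $s_i\le s_j\le s_i+u_e$ and $u_e$ is an integer, $\delta^\theta$ is an integer upgrade.

If $v$ is covered under $\delta$, then $s_v$ is at least the integer $\ell(P_v)-R$. The sum along $P_v$ telescopes, so
\[
\delta^\theta(P_v)=\fl{s_v+\theta}\ \ge\ \ell(P_v)-R .
\]
By \eqref{eq:cover}, $v$ is covered under every $\delta^\theta$.

Now choose $\theta$ uniformly at random. For real $y$, the number $\fl{y+\theta}$ is $\fl y+1$ with probability $y-\fl y$ and $\fl y$ otherwise, so its mean is $y$. On forest edges, $\delta^\theta_e$ therefore has mean $s_j-s_i=\delta_e$. The mean cost of $\delta^\theta$ is thus at most $B$, and some $\delta^\theta$ is within the budget.
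\end{proof}

From now on $N$ is a tree, $p=1$, and A1 and A2 hold. By Theorem~\ref{th:int} we consider only integer upgrades, and we may round $B$ down to an integer.

Root $N$ at a candidate location $x$. Let $T$ be a connected subgraph of $N$, and let $i$ be its \emph{top} node, the one closest to the root. For $v\in T$, let $P_{iv}$ be the path from $i$ to $v$. For integers $s,b\ge0$ with $s+b\le B$, define $f_T(s,b)$ as the maximum, over integer upgrades $\delta$ of $T$ of cost at most $b$, of the total weight of the nodes $v\in T$ with
\[
s+\delta(P_{iv})\ \ge\ d(x,v)-R .
\]
Thus $s$ stands for the reduction already made between $x$ and $i$. By \eqref{eq:cover}, the best coverage from $x$ is $f_N(0,B)$.

For a single node,
\begin{equation}\label{eq:base}
f_{\{v\}}(s,b)=\begin{cases} w_v & \text{if } s\ge d(x,v)-R,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
For larger $T$, delete any edge $e=(i,j)$ of $T$ at its top node. This leaves a tree $T'$ with top $i$ and a tree $T''$ with top $j$. An upgrade of $T$ consists of an upgrade of $T'$, an amount $t$ on $e$, and an upgrade of $T''$. The nodes of $T'$ depend only on the first of these. The nodes of $T''$ depend only on the other two, and for them $t$ is simply added to $s$. Maximising over $t$, and then over the integer share $\beta$ of the budget given to $e$ and $T''$, we get
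\begin{align}
h(s,\beta)&=\max\{\,f_{T''}(s+t,\ \beta-c_et)\ :\ t\in[0:u_e],\ c_et\le\beta\,\},\label{eq:h}\\
f_T(s,b)&=\max\{\,f_{T'}(s,\ b-\beta)+h(s,\beta)\ :\ \beta\in[0:b]\,\}.\label{eq:f}
\end{align}
The auxiliary table $h$ is needed only for $s+\beta\le B$. Since $c_e\ge1$, all arguments on the right-hand sides are again non-negative pairs with sum at most $B$.

\begin{algorithm}[htb]
\DontPrintSemicolon
\caption{One facility on a tree, under A1 and A2.}\label{alg:tree}
\ForEach{$x\in V$}{
Root $N$ at $x$ and compute the distances $d(x,v)$.\;
Compute the whole table $f_N$ recursively by \eqref{eq:base}--\eqref{eq:f}, recording the maximisers.\;
}
\Return an $x$ with largest $f_N(0,B)$, and the upgrade read off from its maximisers.\;
\end{algorithm}

\begin{theorem}\label{th:tree}
Under A1 and A2, and for $B\ge1$, Algorithm~\ref{alg:tree} solves the $1$-Up-MCLP on trees in $O(n^2B^3)$ time, and in particular in $O(n^2RB^3)$ time.\footnote{If $B<1$, each table has one entry and the time is $O(n^2)$. The concluding section of BKR quotes $O(nRB^3)$. In the proof of their Theorem~8 this is the time for one location, and our corresponding bound is $O(nB^3)$.}
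\end{theorem}

\begin{proof}
Correctness follows from Theorem~\ref{th:int} and \eqref{eq:base}--\eqref{eq:f}. For each of the $n$ roots, the recursion deletes every edge once and so builds $O(n)$ tables. Each table has $O(B^2)$ entries, and each entry is a maximum of at most $B+1$ terms. The second bound follows because $R\ge1$.
\end{proof}

A small instance illustrates both steps.

\begin{example}
Take the edges $(v_0,v_1)$, $(v_1,v_2)$, $(v_1,v_3)$ with unit costs $3,1,1$, each with $\ell_e=2$ and $u_e=1$. Let all weights be $1$, and let $R=3$, $B=5/2$ and $x=v_0$. The upgrade $\delta=(\frac12,\frac12,\frac12)$ costs $5/2$ and covers all four nodes. Its accumulated reductions are $(0,\frac12,1,1)$. For $\theta<\frac12$ we obtain $\delta^\theta=(0,1,1)$, of cost $2$. For $\theta\ge\frac12$ we obtain $\delta^\theta=(1,0,0)$, of cost $3$. Both cover all nodes, their mean cost is $5/2$, and the first is within the budget.

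The algorithm rounds $B$ down to $2$ and deletes $(v_0,v_1)$. For the tree $T''$ on $v_1,v_2,v_3$ it finds $f_{T''}(0,b)=1+b$ for $b\in[0:2]$. Hence $f_N(0,2)=1+f_{T''}(0,2)=4$, attained by the same upgrade $(0,1,1)$.
\end{example}

\section{Concluding remarks}\label{sec:end}

We have recovered every theorem of BKR. Accumulated reductions replace both of their integrality arguments by one average. They also give a recurrence for one facility on a tree with integer parameters whose running time does not depend on the radius. We have not addressed the question, raised by BKR, of the complexity of the $p$-Up-MCLP with uniform weights on paths and trees.

\begin{thebibliography}{99}

\bibitem[Baldomero-Naranjo et~al.(2022)]{BKMR22}
M.~Baldomero-Naranjo, J.~Kalcsics, A.~Mar\'in and A.~M. Rodr\'iguez-Ch\'ia.
Upgrading edges in the maximal covering location problem.
\emph{European Journal of Operational Research}, 303:14--36, 2022.

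\bibitem[Baldomero-Naranjo et~al.(2024)]{BKR24}
M.~Baldomero-Naranjo, J.~Kalcsics and A.~M. Rodr\'iguez-Ch\'ia.
On the complexity of the upgrading version of the maximal covering location problem.
\emph{Networks}, 83(4):627--641, 2024. Theorem numbers refer to the arXiv version.

\bibitem[Bertsimas et~al.(1999)]{BTV99}
D.~Bertsimas, C.~Teo and R.~Vohra.
On dependent randomized rounding algorithms.
\emph{Operations Research Letters}, 24:105--114, 1999.

\bibitem[Church and ReVelle(1974)]{CR74}
R.~Church and C.~ReVelle.
The maximal covering location problem.
\emph{Papers of the Regional Science Association}, 32:101--118, 1974.

\bibitem[Dantzig(1957)]{Dan57}
G.~B. Dantzig.
Discrete-variable extremum problems.
\emph{Operations Research}, 5:266--288, 1957.

\bibitem[Doerr(2004)]{Doe04}
B.~Doerr.
Global roundings of sequences.
\emph{Information Processing Letters}, 92(3):113--116, 2004.

\bibitem[Hassin and Tamir(1991)]{HT91}
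R.~Hassin and A.~Tamir.
Improved complexity bounds for location problems on the real line.
\emph{Operations Research Letters}, 10:395--402, 1991.

\bibitem[Hoffman and Kruskal(1956)]{HK56}
A.~J. Hoffman and J.~B. Kruskal.
Integral boundary points of convex polyhedra.
In \emph{Linear Inequalities and Related Systems}, pages 223--246. Princeton University Press, 1956.

\bibitem[Johnson and Niemi(1983)]{JN83}
D.~S. Johnson and K.~A. Niemi.
On knapsacks, partitions, and a new dynamic programming technique for trees.
\emph{Mathematics of Operations Research}, 8(1):1--14, 1983.

\bibitem[Karp(1972)]{Kar72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

\bibitem[Madow(1949)]{Mad49}
W.~G. Madow.
On the theory of systematic sampling, II.
\emph{Annals of Mathematical Statistics}, 20:333--354, 1949.

\bibitem[Megiddo et~al.(1983)]{MZH83}
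N.~Megiddo, E.~Zemel and S.~L. Hakimi.
The maximum coverage location problem.
\emph{SIAM Journal on Algebraic and Discrete Methods}, 4:253--261, 1983.

\bibitem[Tamir(1996)]{Tam96}
A.~Tamir.
An $O(pn^2)$ algorithm for the $p$-median and related problems on tree graphs.
\emph{Operations Research Letters}, 19:59--64, 1996.

\bibitem[Zhang et~al.(2025)]{ZLGP25}
Q.~Zhang, X.~Li, X.~Guan and P.~M. Pardalos.
Maximum shortest path interdiction problem by upgrading nodes on trees.
arXiv:2504.05190, 2025.

\end{thebibliography}

\end{document}
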